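\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\T}{{\rm T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{An optimal nonsmoothness bound for the oriented bounding box problem on the orthogonal group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how nonsmooth the oriented bounding box problem must be at its minimizers. This problem is a standard test for Riemannian bundle and quasi-Newton methods. For every full-dimensional polytope in $\R^d$, the Clarke subdifferential of the box volume is shown to have dimension at least $2d-3$ at every local minimizer on the orthogonal group. The box therefore satisfies at least $2d-3$ independent contact conditions, where earlier results give $d-1$. The bound is attained by the global minimizers for an open set of data, and all possible vectors of contact dimensions are classified. In addition, the growth of the volume is described: every local minimizer is sharp for $d\le 3$, sharpness can fail for $d\ge 4$, and for $d\ge 5$ a polytope can have a continuum of minimum boxes, of dimension $(1-o(1))d^2/2$. Finally, for uniform random points in a cube of fixed dimension, the global minimizers are shown to be sharp with probability tending to one.
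\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the oriented bounding box problem
\begin{equation}\label{prob}
\min\ f(O)=\prod_{i=1}^d h(Oe_i),\quad {\rm s.t.}\ \ O\in\mathcal{O}_d,
\end{equation}
where $d\ge2$, $\mathcal{O}_d$ is the orthogonal group, and $h(u)=\max_{x\in P}\langle x,u\rangle-\min_{x\in P}\langle x,u\rangle$. Here $P$ is the convex hull of $K$ given points in $\R^d$, and it is always assumed to have nonempty interior. The value $f(O)$ is the volume of the smallest box that contains $P$ and has the columns of $O$ as axes.

Problem \eqref{prob} has been treated by approximation algorithms \cite{BH}, by direct search on the rotation group \cite{BA,CGM}, and by Riemannian methods for locally Lipschitz functions \cite{HHY,TXHJ}. Tang, Xing, Huang and Jian \cite{TXHJ} designed a Riemannian bundle method whose quasi-Newton updates approximate the curvature of the objective. They measured the benefit of these updates on \eqref{prob} with $3\le d\le10$, and they noted that $f$ is usually nondifferentiable at its minima. At such a point, the tangent space splits into the span $\V$ of the subdifferential and its orthogonal complement $\U$ \cite{LOS}. Curvature governs the growth of $f$ along $\U$, and quasi-Newton matrices have been observed to detect this splitting \cite{LO}. The experiment in \cite{TXHJ} thus suggests a question: \emph{how many of the $d(d-1)/2$ directions at a minimizer of \eqref{prob} must be nonsmooth, and how many can be left to curvature?}

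The known results that bear on this question are stated in terms of contacts. Let $P_i^+$ and $P_i^-$ be the faces of $P$ on which $\langle\cdot,Oe_i\rangle$ is largest and smallest, and put
\[
k_i=\dim(P_i^+-P_i^-).
\]
We call $k=(k_1,\dots,k_d)$ the \emph{contact vector} of $O$. Thus $k_i$ counts the independent edge directions of $P$ that lie in the $i$th pair of facets of the box, and we will see that $\dim\partial f(O)\le\sum_ik_i$. Freeman and Shapira \cite{FS} proved that a minimum rectangle has a side containing an edge of $P$. O'Rourke \cite{OR} proved that a minimum box in $\R^3$ has two adjacent faces containing edges, and based his exact algorithm on this fact. Campi, Gritzmann and Gronchi \cite[Thm.~10]{CGG} extended the result to $\R^d$ by rotating the box in a coordinate plane. This argument gives $k_i+k_j\ge1$ for $i\ne j$, and hence $\sum_ik_i\ge d-1$. We know of no better published bound. For $d=3$, Jyl\"anki \cite{Jy} conjectured on empirical grounds that it suffices to examine the orientations that are completely determined by edges of $P$.

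The aim of this paper is to answer the above question in every dimension. The following results are obtained.

\begin{itemize}
\item Every local minimizer $O$ of \eqref{prob} satisfies
\[
\dim\partial f(O)\ge2d-3\qquad\text{and}\qquad\sum_{i=1}^d\max\{2-k_i,0\}\le3 .
\]
No general position assumption is made. For $d\le3$, every local minimizer is sharp, which proves the geometric statement behind Jyl\"anki's conjecture.

\item Both inequalities are optimal. Every $k\in\{0,\dots,d-1\}^d$ satisfying the second one is the contact vector of a global minimizer, and the first one is an equality for an open set of data. Hence the largest possible dimension of $\U$ is exactly $(d-2)(d-3)/2$.

\item For every $d\ge5$, there is a polytope with a continuum of minimum boxes. On the other hand, in the random model of \cite{TXHJ} with $d$ fixed, all global minimizers are sharp with probability tending to one as $K\to\infty$.
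\end{itemize}

We note that the optimality conditions used below are of a standard type for max-functions; see, e.g., \cite{BS}. What is specific to \eqref{prob} is that a Lagrange multiplier is a symmetric matrix with unit diagonal and entries in $[-1,1]$. This forces negative curvature in rotations of three and four coordinates, and the general bound reduces to these cases.

Section \ref{sec2} sets up a local model of $f$. The lower bound is proved in Section \ref{sec3} and its optimality in Section \ref{sec4}. Section \ref{sec5} modifies the construction to obtain nonisolated minimizers. Section \ref{sec6} treats an explicit instance and the random instances, and Section \ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

In this section, we compute the subdifferential of $f$ and describe its behavior under coordinate projections. Table \ref{tab} lists the basic notation.

\begin{table}[h]
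\centering
\caption{Basic notation.}\label{tab}
\begin{tabular}{cl}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$\so_d$&The skew-symmetric $d\times d$ matrices, i.e., the tangent space of $\mathcal O_d$ at $I$.\\
$n$&The dimension $d(d-1)/2$ of $\so_d$.\\
$\langle M,N\rangle$&The inner product ${\rm trace}(M^\T N)$, with norm $\|\cdot\|$.\\
$a\wedge b$&The matrix $ab^\T-ba^\T\in\so_d$.\\
$\one$&The vector with all entries equal to one.\\
$B$&The cube $[-1,1]^d$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The local model and its subdifferential}

To study a point $O$, we replace $P$ by $O^\T P$ and assume that $O=I$. Define
\[
w_i=h(e_i),\qquad C_i=(P_i^+-P_i^-)/w_i,\qquad L_i={\rm span}(C_i-C_i).
\]
Then $L_i\subseteq e_i^\perp$, $\dim L_i=k_i$, and
\begin{equation}\label{Cbound}
v_i=1,\qquad |v_j|\le w_j/w_i\qquad\text{for all }v\in C_i .
\end{equation}
The function $h$ is the support function of the polytope $P-P$. For $u$ near $e_i$, the face of $P-P$ exposed by $u$ is contained in $w_iC_i$. Therefore, for $O$ near $I$,
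\begin{equation}\label{model}
f(O)=f(I)\hat f(O),\qquad\text{where}\quad \hat f(O):=\prod_{i=1}^d\max_{v\in C_i}\langle v,Oe_i\rangle .
\end{equation}

Let $\X$ be the polytope of all matrices $M$ with $Me_i\in C_i$ for every $i$. Uniformly in $M\in\X$, for small $\Omega\in\so_d$ we have
\begin{equation}\label{taylor}
\sum_i\log\langle Me_i,e^\Omega e_i\rangle=\langle M,\Omega\rangle+\tfrac12q_M(\Omega)+O(\|\Omega\|^3),
\end{equation}
where
\[
q_M(\Omega)=-\langle M,\Omega\Omega^\T\rangle-\sum_i\langle Me_i,\Omega e_i\rangle^2 .
\]
The maximum of the left side of \eqref{taylor} over $\X$, or over the vertices of $\X$, equals $\log\hat f(e^\Omega)$. Hence
\begin{equation}\label{first}
\log\hat f(e^\Omega)=\sigma(\Omega)+O(\|\Omega\|^2),\qquad\text{where}\quad\sigma(\Omega):=\max_{M\in\X}\langle M,\Omega\rangle .
\end{equation}

As in \cite{TXHJ}, $\partial f(I)$ denotes the Clarke subdifferential at $0$ of the pullback $\Omega\mapsto f(e^\Omega)$. For a finite maximum of smooth functions, it is the convex hull of the active gradients \cite[Prop.~2.3.12]{Cl}. Thus
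\begin{equation}\label{subdiff}
\partial f(I)=\tfrac12f(I)\{M-M^\T: M\in\X\}=\tfrac12f(I)\sum_i C_i\wedge e_i .
\end{equation}
The subspace parallel to $\partial f(I)$ and its orthogonal complement in $\so_d$ are
\begin{equation}\label{UV}
\V=\sum_iL_i\wedge e_i,\qquad \U=\{\Omega\in\so_d:\ \Omega e_i\perp L_i\ \text{for all }i\}.
\end{equation}
In particular, $\dim\partial f(I)=\dim\V\le\sum_ik_i$.

A symmetric matrix $G\in\X$ is called a \emph{multiplier}. By \eqref{subdiff}, a multiplier exists if and only if $0\in\partial f(I)$. Symmetry and \eqref{Cbound} give
\begin{equation}\label{Gbound}
G_{ii}=1,\qquad |G_{ij}|\le\min\{w_i/w_j,\ w_j/w_i\}\le1 .
\end{equation}
Since $\langle G,\Omega\rangle=0$ for $\Omega\in\so_d$, we also have
\begin{equation}\label{sigma}
\sigma(\Omega)=\sum_i\max_{v\in C_i}\langle v-Ge_i,\Omega e_i\rangle .
\end{equation}
Every term of this sum is nonnegative, and all terms vanish when $\Omega\in\U$.

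A local minimizer $O$ is \emph{sharp} if $f(O')\ge f(O)+c\|O'-O\|$ for some $c>0$ and all $O'$ near $O$. By \eqref{first}, $I$ is sharp if and only if $\sigma(\Omega)>0$ for all $\Omega\ne0$, that is, $0$ is an interior point of $\partial f(I)$. In that case $\V=\so_d$.

\subsection{Restriction to coordinate subspaces}

For $J\subseteq\{1,\dots,d\}$, let $\pi_J$ be the projection onto the coordinates in $J$. We call problem \eqref{prob} for the polytope $\pi_JP$ the \emph{restriction to $J$}.

\begin{lemma}\label{restrict}
If $I$ is a local minimizer of \eqref{prob}, then the identity is a local minimizer of the restriction to $J$. For the restriction, the sets $C_i$ are replaced by $\pi_JC_i$, $i\in J$, and $\V$ is replaced by the space $\V_J$ of all $J\times J$ blocks of matrices in $\V$.
\end{lemma}

\begin{proof}
An orthogonal matrix that acts only on the coordinates in $J$ leaves the factors of $f$ with $i\notin J$ unchanged. The other factors are widths of $\pi_JP$. This proves the first claim. For $i\in J$, the faces of $\pi_JP$ exposed by $\pm e_i$ are $\pi_JP_i^\pm$. Finally, the $J\times J$ block of $\ell\wedge e_i$ is $\pi_J\ell\wedge e_i$ if $i\in J$, and zero otherwise.
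\end{proof}

\section{Lower bound on the dimension of the subdifferential}\label{sec3}

In this section, we first treat $d\le3$, then exclude one type of contact vector for $d=4$, and finally deduce the general bound. All three steps rest on the following second-order condition.

\begin{lemma}\label{necessary}
Let $I$ be a local minimizer, and let $\Omega\in\so_d$ satisfy $\sigma(\Omega)=0$. Then there is a multiplier $G$ with $\langle G,\Omega\Omega^\T\rangle\le0$.
\end{lemma}

\begin{proof}
For $O$ near $I$, the arithmetic--geometric mean inequality gives
\[
d\le d\,\hat f(O)^{1/d}\le\max_{M\in\X}\langle M,O\rangle .
\]
Every $M\in\X$ has trace $d$, so $\max_{M\in\X}\langle M,O-I\rangle\ge0$. Fix $\Xi\in\so_d$ and take $O=\exp(t\Omega+t^2\Xi/2)$. Along some sequence $t\downarrow0$, the maximum is attained at one fixed vertex $M$ of $\X$, and then
\[
0\le t\langle M,\Omega\rangle+\tfrac12t^2\langle M,\Xi+\Omega^2\rangle+O(t^3).
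\]
Since $\langle M,\Omega\rangle\le\sigma(\Omega)=0$, it follows that $\langle M,\Xi+\Omega^2\rangle\ge0$. Hence
\[
\inf_{\Xi\in\so_d}\ \max_{M\in\X}\ \langle M,\Xi+\Omega^2\rangle\ge0 .
\]
By linear programming duality, the left side is the maximum of $\langle G,\Omega^2\rangle$ over all $G\in\X$ orthogonal to $\so_d$. These matrices are the multipliers, and $\Omega^2=-\Omega\Omega^\T$.
\end{proof}

\subsection{Dimensions two and three}

The case $d=2$ of the next theorem is essentially the result of \cite{FS}.

\begin{theorem}\label{thm3d}
If $d\le3$, then every local minimizer of \eqref{prob} is sharp.
\end{theorem}

\begin{proof}
Suppose that $I$ is a local minimizer that is not sharp. Since $\sigma\ge0$, there is $\Omega\ne0$ with $\sigma(\Omega)=0$. Let $G$ be given by Lemma \ref{necessary}.

If $d=2$, then $\Omega\Omega^\T$ is a positive multiple of $I$. Thus $\langle G,\Omega\Omega^\T\rangle>0$, a contradiction.

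Let $d=3$. After scaling $\Omega$, we have $\Omega\Omega^\T=I-aa^\T$ for a unit vector $a\in\ker\Omega$. By Lemma \ref{necessary} and \eqref{Gbound},
\[
3\le a^\T Ga\le\|a\|_1^2\le3 .
\]
Hence $|a_i|=1/\sqrt3$ and $G_{ij}={\rm sign}(a_ia_j)$ for all $i,j$. After reflecting $P$ in coordinate planes, we may assume that $a=\one/\sqrt3$ and $G=\one\one^\T$. Then $\one\in C_i$ for all $i$, and \eqref{Gbound} gives $w_1=w_2=w_3$.

Let $v\in C_i\setminus\{\one\}$. From \eqref{Cbound} and \eqref{sigma} we obtain
\[
\langle v-\one,e_i\rangle=0,\qquad\langle v-\one,\one\rangle<0,\qquad\langle v-\one,\Omega e_i\rangle\le0 .
\]
Rodrigues' formula reads
\[
e^{t\Omega}e_i=(\cos t)\,e_i+(\sin t)\,\Omega e_i+\tfrac13(1-\cos t)\one .
\]
Therefore $\langle v,e^{t\Omega}e_i\rangle<\langle\one,e^{t\Omega}e_i\rangle=1$ for $0<t<\pi$. For small $t>0$, this shows that $f(e^{t\Omega})=f(I)$, so $e^{t\Omega}$ is also a local minimizer. It also shows that the contact vector of $e^{t\Omega}$ is $(0,0,0)$. Applying Lemma \ref{restrict} at this point with $|J|=2$, we obtain a planar local minimizer with $\V_J=\{0\}$. This contradicts the case $d=2$.
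\end{proof}

The two edges provided by \cite{OR} leave a one-parameter family of boxes to be searched. Theorem \ref{thm3d} reduces the search to a finite list, as conjectured in \cite{Jy}.

\begin{corollary}\label{cor3d}
Let $d=3$, and let $o_1,o_2,o_3$ be the columns of a local minimizer. Up to the order of the columns, they form a nonsingular solution on $\mathcal O_3$ of one of the systems
\[
{\rm(A)}\ \ o_1\perp\ell_1,\ o_1\perp\ell_2,\ o_2\perp\ell_3,\qquad\qquad{\rm(B)}\ \ o_1\perp\ell_1,\ o_2\perp\ell_2,\ o_3\perp\ell_3,
\]
where $\ell_1,\ell_2,\ell_3$ are edge vectors of $P$. There are $O(K^3)$ local minimizers. For rational data, every locally minimal volume has degree at most two over $\mathbb Q$.
\end{corollary}

\begin{proof}
Since $\V=\so_3$, we can choose three linearly independent matrices $\ell\wedge o_i$, where $\ell$ is an edge vector of $P_i^+$ or $P_i^-$. The corresponding equations $\langle\ell,o_i\rangle=0$ have independent differentials. The space $o_i^\perp\wedge o_i$ has dimension two, so no index $i$ occurs three times. This gives (A) or (B).

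In case (A), independence shows that $\ell_1\times\ell_2\ne0$ and $o_1\times\ell_3\ne0$. These two vectors are parallel to $o_1$ and $o_2$.

In case (B), independence shows that $\ell_2$ and $\ell_3$ are not both parallel to $o_1$, say $o_1\times\ell_2\ne0$. Then $o_2$ and $o_3$ are parallel to $o_1\times\ell_2$ and $o_1\times(o_1\times\ell_2)$, and the last equation becomes
\[
\langle o_1,\ell_2\rangle\langle o_1,\ell_3\rangle=\|o_1\|^2\langle\ell_2,\ell_3\rangle .
\]
This is a homogeneous quadratic equation on the plane $\ell_1^\perp$. It is nontrivial because the solution is isolated.

Thus each system has a bounded number of nonsingular solutions, and $P$ has $O(K)$ edges. For rational data, the axes are spanned by vectors $z_i$ with entries in one field of degree at most two. The volume $\prod_ih(z_i)/|\det(z_1,z_2,z_3)|$ lies in the same field.
\end{proof}

\subsection{Dimension four}

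For $d=4$, the form $\langle G,\Omega\Omega^\T\rangle$ can take negative values. The next lemma shows that it is still positive definite on a hyperplane. The proof uses the classical splitting of $\so_4$ into self-dual and anti-self-dual parts.

\begin{lemma}\label{index}
Let $G$ be a symmetric $4\times4$ matrix with unit diagonal and $|G_{ij}|\le\kappa$ for $i\ne j$, where $0<\kappa<1$. Then $\langle G,\Omega\Omega^\T\rangle\ge(1-\kappa)\|\Omega\|^2$ on some five-dimensional subspace of $\so_4$.
\end{lemma}

\begin{proof}
Introduce coordinates $x,y\in\R^3$ on $\so_4$ by
\begin{align*}
\Omega_{12}&=x_1+y_1,&\Omega_{13}&=x_2+y_2,&\Omega_{14}&=x_3+y_3,\\
\Omega_{34}&=x_1-y_1,&\Omega_{42}&=x_2-y_2,&\Omega_{23}&=x_3-y_3 .
\end{align*}
The matrix $Q=\Omega\Omega^\T$ has trace $\|\Omega\|^2=4(\|x\|^2+\|y\|^2)$ and off-diagonal entries
\begin{align*}
Q_{12}&=2(x_3y_2-x_2y_3),&Q_{13}&=2(x_1y_3-x_3y_1),&Q_{14}&=2(x_2y_1-x_1y_2),\\
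Q_{34}&=2(x_3y_2+x_2y_3),&Q_{24}&=2(x_1y_3+x_3y_1),&Q_{23}&=2(x_2y_1+x_1y_2).
\end{align*}
Hence $\langle G,Q\rangle=4(\|x\|^2+\|y\|^2+2\kappa\,x^\T Ny)$, where
\[
N=\frac1{2\kappa}\begin{pmatrix}0&G_{23}-G_{14}&G_{24}+G_{13}\\G_{23}+G_{14}&0&G_{34}-G_{12}\\G_{24}-G_{13}&G_{34}+G_{12}&0\end{pmatrix}.
\]
It suffices to find a hyperplane on which $|x^\T Ny|\le\|x\|\|y\|$. We use only that $N$ has zero diagonal and that $|N_{ab}|+|N_{ba}|\le1$. After the same cyclic relabeling of the entries of $x$ and $y$, we may assume that $t=|N_{21}|$ is the median of $|N_{21}|,|N_{32}|,|N_{13}|$. Note that $0\le t\le1$ and $|N_{12}|\le1-t$.

\textbf{Case 1.} Suppose that $|N_{32}|\le t\le|N_{13}|$. Then $|N_{31}|\le1-t$. If $y_3=0$, convexity of the square gives
\begin{align*}
\|Ny\|^2&\le(1-t)^2y_2^2+t^2y_1^2+\big((1-t)|y_1|+t|y_2|\big)^2\\
&\le(1-t+t^2)(y_1^2+y_2^2)\le\|y\|^2 .
\end{align*}

\textbf{Case 2.} Suppose that $|N_{13}|\le t\le|N_{32}|$. Then $|N_{23}|\le1-t$. If $x_3=0$, we obtain in the same way
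\[
\|N^\T x\|^2\le t^2x_2^2+(1-t)^2x_1^2+\big(t|x_1|+(1-t)|x_2|\big)^2\le\|x\|^2 .
\]

Thus one of the hyperplanes $y_3=0$ and $x_3=0$ has the required property.
\end{proof}

To apply Lemma \ref{index}, we need a single multiplier that serves for all directions, and strict inequalities in \eqref{Gbound}. Both follow from Theorem \ref{thm3d}.

\begin{lemma}\label{four}
If $d=4$, then every local minimizer has $k_i\ge2$ for some $i$.
\end{lemma}

\begin{proof}
Suppose that $I$ is a local minimizer with all $k_i\le1$. For a set $J$ of three indices, consider the affine map
\[
\Phi_J:\ \prod_{i\in J}{\rm aff}\,C_i\to\so_3,\qquad(v_i)_{i\in J}\mapsto\sum_{i\in J}\pi_Jv_i\wedge e_i .
\]
By Lemma \ref{restrict}, Theorem \ref{thm3d} and \eqref{subdiff}, the image of $\prod_{i\in J}C_i$ has $0$ as an interior point. The domain of $\Phi_J$ has dimension at most three. Therefore $\Phi_J$ is bijective, and its unique zero lies in the relative interior of $\prod_{i\in J}C_i$. For any multiplier $G$, the tuple $(Ge_i)_{i\in J}$ is a zero of $\Phi_J$. Since $J$ is arbitrary, the multiplier $G$ is unique, and $Ge_i$ lies in the relative interior of $C_i$ for every $i$.

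Next, suppose that $|G_{ij}|=1$ for some $i\ne j$. Then $w_i=w_j$ by \eqref{Gbound}. By \eqref{Cbound}, the $j$th coordinate attains its maximum or minimum over $C_i$ at the relative interior point $Ge_i$, so it is constant on $C_i$. Thus $L_i\perp e_j$, and likewise $L_j\perp e_i$. This gives $\V_{\{i,j\}}=\{0\}$, contrary to Theorem \ref{thm3d}. Hence Lemma \ref{index} applies to $G$.

Finally, $\dim\U\ge6-\sum_ik_i\ge2$. Therefore $\U$ meets the subspace of Lemma \ref{index} in some $\Omega\ne0$. For this direction, $\sigma(\Omega)=0$ and $\langle G,\Omega\Omega^\T\rangle>0$. Since $G$ is the only multiplier, this contradicts Lemma \ref{necessary}.
\end{proof}

\subsection{Arbitrary dimension}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\ge2$, and let $O$ be a local minimizer of \eqref{prob} with contact vector $k$. Then $\dim\partial f(O)\ge2d-3$, and
\begin{equation}\label{deficit}
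\sum_{i=1}^d\max\{2-k_i,0\}\le3 .
\end{equation}
\end{theorem}

\begin{proof}
Assume that $O=I$, and let $J=\{i:k_i\le1\}$. Projection does not increase dimension, so Lemmas \ref{restrict} and \ref{four} give $|J|\le3$. The left side of \eqref{deficit} equals $2|J|-\sum_{i\in J}k_i$, which is at most $2$ if $|J|\le1$. If $|J|\in\{2,3\}$, then Theorem \ref{thm3d} gives
\[
\sum_{i\in J}k_i\ge\dim\V_J=\tfrac12|J|(|J|-1)=2|J|-3 .
\]
This proves \eqref{deficit}.

We prove $\dim\V\ge2d-3$ by induction. For $d\le3$, it follows from Theorem \ref{thm3d}. For $d\ge4$, choose $i\notin J$, and let $J'$ consist of all indices other than $i$. Taking the $J'\times J'$ block maps $\V$ onto $\V_{J'}$. The kernel of this map contains $L_i\wedge e_i$, which has dimension $k_i\ge2$. By Lemma \ref{restrict} and the induction hypothesis,
\[
\dim\V\ge2+\dim\V_{J'}\ge2+2(d-1)-3=2d-3 .\qedhere
\]
\end{proof}

\begin{remark}
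Two consequences deserve mention.
\begin{itemize}
\item[(a)] At every local minimizer, $\dim\U\le n-(2d-3)=(d-2)(d-3)/2$.
\item[(b)] The reverse Loomis--Whitney problem asks for the orthonormal frame $o_1,\dots,o_d$ that minimizes the product of the volumes of the projections of a polytope onto the hyperplanes $o_i^\perp$. As observed in \cite{CGG}, this is problem \eqref{prob} for the projection body, a zonotope generated by multiples of the facet normals. Hence \eqref{deficit} holds for every optimal frame, where $k_i$ is the rank of the set of facet normals orthogonal to $o_i$.
\end{itemize}
\end{remark}

\section{Optimality of the bound}\label{sec4}

In this section, we show that Theorem \ref{main} cannot be improved, even for global minimizers. We begin with a sufficient condition for a local minimum.

\begin{lemma}\label{sufficient}
Let $G$ be a multiplier such that $Ge_i$ lies in the relative interior of $C_i$ for every $i$. Then $\sigma>0$ on $\so_d\setminus\U$. If, in addition, $q_G>0$ on $\U\setminus\{0\}$, then $\log\hat f(e^\Omega)\ge c\|\Omega\|^2$ for some $c>0$ and all small $\Omega$.
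\end{lemma}

\begin{proof}
The $i$th term of \eqref{sigma} vanishes only if $\Omega e_i\perp L_i$, which proves the first claim. If the second claim fails, there are nonzero $\Omega_j\to0$ with $\Omega_j/\|\Omega_j\|\to H$ and
\[
\limsup_{j\to\infty}\ \|\Omega_j\|^{-2}\log\hat f(e^{\Omega_j})\le0 .
\]
By \eqref{first}, $\sigma(H)\le0$, so $H\in\U$. By \eqref{taylor} with $M=G$, the above limit superior is at least $q_G(H)/2>0$, a contradiction.
\end{proof}

Next, we construct a polytope with a prescribed local model. Let $G$ be symmetric with unit diagonal and $|G_{ij}|<1$ for $i\ne j$, and let $L_i\subseteq e_i^\perp$ be subspaces. Choose a simplex $\Delta_i$ that spans $L_i$ and has $0$ in its relative interior. Take it so small that $Ge_i+2\Delta_i$ lies in the relative interior of the facet $x_i=1$ of $B$. For $0<\delta<1$, put
\begin{equation}\label{Pdelta}
P_\delta=\conv\Big((1-\delta)B\ \cup\ \bigcup_i(Ge_i+2\Delta_i)\ \cup\ \{-Ge_1,\dots,-Ge_d\}\Big).
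\end{equation}
At $O=I$, this polytope has
\[
P_i^+=Ge_i+2\Delta_i,\qquad P_i^-=\{-Ge_i\},\qquad w_i=2,\qquad C_i=Ge_i+\Delta_i .
\]
Thus $G$ is a multiplier as in Lemma \ref{sufficient}, and $\hat f$ does not depend on $\delta$.

\begin{lemma}\label{global}
Let $\mathcal N$ be an open neighborhood of $I$ on which the factors of $\hat f$ are positive and $\hat f\ge1$. Then $I$ is a global minimizer for $P_\delta$ when $\delta$ is small. Moreover, up to the order and signs of its columns, every global minimizer is a point of $\mathcal N$ with $\hat f=1$.
\end{lemma}

\begin{proof}
We have $f(I)=2^d$. Since $2C_i\subseteq P_\delta-P_\delta$, we have $f\ge2^d\hat f\ge2^d$ on $\mathcal N$. Also, $f(O\Pi)=f(O)$ for every signed permutation matrix $\Pi$. Since $P_\delta\supseteq(1-\delta)B$,
\[
f(O)\ge2^d(1-\delta)^d\prod_i\|Oe_i\|_1 .
\]
The last product exceeds $1$ unless $O$ is a signed permutation matrix. Its minimum over the compact set $\mathcal O_d\setminus\bigcup_\Pi\mathcal N\Pi$ therefore exceeds $1$. Hence $f>2^d$ on this set when $\delta$ is small.
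\end{proof}

\begin{theorem}\label{optimal}
Let $d\ge2$.
\begin{itemize}
\item[(i)] A vector $k\in\{0,\dots,d-1\}^d$ is the contact vector of a global minimizer for some polytope if and only if it satisfies \eqref{deficit}. The same holds for local minimizers.
\item[(ii)] For every $K\ge2^d+4d-3$, there is a nonempty open set of $K$-tuples of points in $\R^d$ for which every global minimizer $O$ satisfies $\dim\partial f(O)=\sum_ik_i=2d-3$.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity in (i) is Theorem \ref{main}. A vector satisfying \eqref{deficit}, arranged in increasing order, is entrywise at least one of
\[
k^{\rm a}=(0,1,2,\dots,2),\qquad k^{\rm b}=(1,1,1,2,\dots,2),
\]
where $k^{\rm b}$ is needed only for $d\ge3$. We first realize these two vectors.

Let $p_1,\dots,p_d$ be pairwise nonparallel unit vectors in $\R^2$, and let $A\in\R^{d\times2}$ have rows $p_i^\T$. For small $\varepsilon>0$, the matrix
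\[
G=(1+\varepsilon)AA^\T-\varepsilon I
\]
has unit diagonal and off-diagonal entries in $(-1,1)$. For $k^{\rm a}$, put $Z_1=\{0\}$ and $Z_2=\R p_1$. For $k^{\rm b}$, put $Z_i=p_i^\perp$ for $i\le3$. For all remaining indices, put $Z_i=\R^2$. Define
\[
L_i=\{Az-\langle p_i,z\rangle e_i:\ z\in Z_i\}\subseteq e_i^\perp,
\]
and form $P_\delta$ by \eqref{Pdelta}. We claim that
\begin{equation}\label{Uker}
\U=\{\Omega\in\so_d:\ A^\T\Omega=0\}.
\end{equation}

To see this, write $y_i=A^\T\Omega e_i$. Since $\Omega_{ii}=0$, we have $\Omega\in\U$ if and only if $y_i\perp Z_i$ for all $i$. This gives the inclusion $\supseteq$. Conversely, let $\Omega\in\U$. The $2\times2$ matrix
\[
Y=\sum_iy_ip_i^\T=A^\T\Omega A
\]
is skew-symmetric. For $k^{\rm a}$, we have $Y=y_1p_1^\T+y_2p_2^\T$ with $y_2\perp p_1$. Then $0=p_1^\T Yp_1=\langle p_1,y_1\rangle$, so $p_1^\T Y=0$. A singular skew-symmetric $2\times2$ matrix is zero, and hence $y_1=y_2=0$. For $k^{\rm b}$, we have $y_i=c_ip_i$ for $i\le3$, so $Y=\sum_{i\le3}c_ip_ip_i^\T$ is also symmetric. Thus $Y=0$. The three matrices $p_ip_i^\T$ are linearly independent, so all $c_i$ vanish. This proves \eqref{Uker}.

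It follows that $\dim\U=(d-2)(d-3)/2$, and hence
\[
2d-3=\dim\V\le\sum_i\dim L_i\le\sum_i\dim Z_i=2d-3 .
\]
So $\dim L_i=\dim Z_i$ for all $i$, and $I$ has the desired contact vector. For $\Omega\in\U$, we have $G\Omega=-\varepsilon\Omega$, which gives $q_G(\Omega)=\varepsilon\|\Omega\|^2$. By Lemmas \ref{sufficient} and \ref{global}, for small $\delta$ the global minimizers are exactly the signed permutation matrices.

Any larger contact vector is obtained by adding points in the relative interiors of the facets $x_i=1$ of $B$. This leaves $f(I)$ unchanged and does not decrease $f$ anywhere. The proof of (i) is complete.

For (ii), take the polytope $P_\delta$ constructed for $k^{\rm a}$. By \eqref{Pdelta}, it is the convex hull of $2^d+\sum_i(k_i^{\rm a}+1)+d=2^d+4d-3$ points. Add interior points until there are $K$ points, and perturb all of them slightly. Then $f$ changes uniformly little. Hence every global minimizer is close to $I$, up to the order and signs of its columns. Only the perturbed vertices of the simplex $P_i^+$ and the perturbed point $P_i^-$ can touch the $i$th pair of facets of its box. Thus its contact vector $k$ satisfies $k\le k^{\rm a}$, and
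\[
\dim\partial f(O)\le\sum_ik_i\le2d-3 .
\]
Theorem \ref{main} gives equality.
\end{proof}

\begin{remark}
We add two comments on the construction.
\begin{itemize}
\item[(a)] For $k^{\rm a}$ and $k^{\rm b}$, the conditions $Oe_i\perp L_i$ are $2d-3$ equations with independent differentials at $I$. Near $I$, they define a manifold of dimension $(d-2)(d-3)/2$ on which all contacts persist and $f$ is smooth. By Lemma \ref{sufficient}, the Hessian of $f$ on this manifold is positive definite at $I$. Thus, for $d\ge4$, the contacts need not determine the minimum box.
\item[(b)] Adding one point to the relative interior of a facet raises $\dim\V$ by at most one, and $\V=\so_d$ once all $k_i=d-1$. Hence every integer from $2d-3$ to $n$ occurs as the dimension of the subdifferential at a global minimizer.
\end{itemize}
\end{remark}

\section{Modification with a continuum of minimizers}\label{sec5}

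For $d\le3$, Theorem \ref{thm3d} and compactness show that a polytope has finitely many minimum boxes. The minimizers constructed in Section \ref{sec4} are also isolated. We now take $\varepsilon=0$ and increase the number of columns of $A$, so that $f$ becomes locally constant along $\U$.

\begin{theorem}\label{continuum}
Let $d\ge5$, and let $r$ be the least positive integer with $r(r+1)/2\ge d$. Then there is a polytope in $\R^d$ whose set of global minimizers contains a smooth manifold of dimension $(d-r)(d-r-1)/2\ge1$.
\end{theorem}

\begin{proof}
Since $(d-2)(d-1)/2\ge d$ for $d\ge5$, we have $r\le d-2$. Let $p_1,\dots,p_d\in\R^r$ consist of the $r$ coordinate vectors and $d-r$ distinct vectors $(e_a+e_b)/\sqrt2$ with $a<b$. These unit vectors are pairwise nonparallel, and the matrices $p_ip_i^\T$ are linearly independent. Let $A\in\R^{d\times r}$ have rows $p_i^\T$, and form $P_\delta$ from
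\[
G=AA^\T,\qquad L_i=\{Az:\ z\perp p_i\}\subseteq e_i^\perp .
\]

If $\Omega\in\U$, then $A^\T\Omega e_i=c_ip_i$ for some scalars $c_i$. The matrix $\sum_ic_ip_ip_i^\T=A^\T\Omega A$ is both symmetric and skew-symmetric, so all $c_i$ vanish. Thus \eqref{Uker} holds again. Since $A$ has rank $r$, we obtain $\dim\U=(d-r)(d-r-1)/2$.

Every set $C_i=Ge_i+\Delta_i$ lies in the range of $A$, so $\hat f(O)$ depends only on $A^\T O$. For $\Omega\in\U$, we have $A^\T e^\Omega=A^\T$, and hence $\hat f(e^\Omega O)=\hat f(O)$. By the inverse function theorem, every point near $I$ has the form $e^\Omega e^\Xi$ with small $\Omega\in\U$ and $\Xi\in\V$. The first part of Lemma \ref{sufficient} gives $\sigma(\Xi)\ge c\|\Xi\|$ on $\V$ for some $c>0$. By \eqref{first},
\[
\log\hat f(e^\Omega e^\Xi)=\log\hat f(e^\Xi)\ge c\|\Xi\|-O(\|\Xi\|^2)\ge0 .
\]
By Lemma \ref{global}, $I$ is a global minimizer for small $\delta$. For this $\delta$, \eqref{model} gives $f(e^\Omega)=f(I)$ for all sufficiently small $\Omega\in\U$.
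\end{proof}

Since $r<\sqrt{2d}+1$, the dimension in Theorem \ref{continuum} is $n-O(d^{3/2})$. It is therefore asymptotic to the dimension of the whole orthogonal group.

\section{Test problems}\label{sec6}

In this section, we give a small instance with a nonsharp minimizer, and then analyze the random model used in \cite{TXHJ}.

\subsection{An instance with eight points}

Let $d=4$ and
\[
S=\begin{pmatrix}0&1&0&-1\\1&0&1&0\\0&1&0&1\\-1&0&1&0\end{pmatrix},\qquad
\Omega_0=\begin{pmatrix}0&-1&1&-1\\1&0&-1&1\\-1&1&0&-1\\1&-1&1&0\end{pmatrix}.
\]
Then $S^2=2I$ and $\Omega_0\Omega_0^\T=3I-2S$. Let $m_1,\dots,m_4$ be the columns of the nonsingular matrix $I+S$, and let $P=\conv\{\pm m_1,\dots,\pm m_4\}$. The set $C_i$ is the triangle whose vertices are $m_i$ and the two nonzero vectors $S_{ij}m_j$. Hence
\[
G=\tfrac15(I+S)(3I+S)=I+\tfrac45S
\]
is a multiplier whose columns lie in the relative interiors of these triangles.

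The vector $\Omega_0e_i$ is orthogonal to the three vertices of $C_i$, so $L_i=\{e_i,\Omega_0e_i\}^\perp$. Thus each column of a matrix in $\U$ is a multiple of the corresponding column of $\Omega_0$. Skew-symmetry forces the four factors to agree, so $\U=\R\Omega_0$. Finally,
\[
q_G(\Omega_0)=-\langle I+\tfrac45S,\ 3I-2S\rangle=\tfrac45>0 .
\]
By Lemma \ref{sufficient}, $I$ is a strict local minimizer. It is not sharp, and $\dim\partial f(I)=5=2d-3$.

\subsection{Random instances}

In \cite{TXHJ}, the data points are independent and uniformly distributed in a cube. By Theorem \ref{optimal} (ii) and scaling, the global minimizers fail to be sharp with positive probability when $d\ge4$ and $K\ge2^d+4d-3$. The next theorem shows that this probability tends to zero.

\begin{theorem}\label{random}
Fix $d\ge2$, and let $P$ be the convex hull of $K$ independent uniform points in a cube. The probability that every global minimizer of \eqref{prob} is sharp tends to one as $K\to\infty$.
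\end{theorem}

\begin{proof}
We may take the cube to be $B$. For $1\le i\le d$, $s=\pm1$ and $0<T<K$, define the layer
\[
\Lambda_{i,s}(T)=\{x\in B:\ sx_i\ge1-T/K\},
\]
which has probability $T/(2K)$. Fix $\eta>0$. Below, $K$ is large, and the constants $T,T',c_1,c_2$ depend only on $d$ and $\eta$.

First, we localize the minimizers. For each $i$ and each $z\in\{\pm1\}^d$, consider the set
\[
\{x\in\Lambda_{i,z_i}(T):\ z_jx_j\ge\tfrac12\text{ for all }j\ne i\}.
\]
It contains no sample point with probability at most $\exp(-4^{1-d}T/2)$. Choose $T$ so that, with probability at least $1-\eta$, each of these sets contains a sample point, and assume that this event occurs.

For a unit vector $u$, choose $i$ with $|u_i|$ largest, and put $\tau(u)=\sum_{j\ne i}|u_j|$. Since $|u_j|\le\min\{|u_i|,1/\sqrt2\}$ for $j\ne i$,
\[
1-|u_i|=\sum_{j\ne i}\frac{u_j^2}{1+|u_i|}\le(\sqrt2-1)\tau(u).
\]
Choose $z$ with $z_ju_j=|u_j|$ for all $j$. The sample points in the sets belonging to $(i,z)$ and $(i,-z)$ show that
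\[
\tfrac12h(u)\ge|u_i|-T/K+\tfrac12\tau(u)\ge1-T/K+\tfrac1{12}\tau(u).
\]
A global minimizer $O$ with columns $o_i$ satisfies $f(O)\le f(I)\le2^d$, and hence $\tau(o_i)=O(1/K)$ for every $i$. After changing the order and signs of the columns, we obtain
\begin{equation}\label{local}
\|O-I\|\le c_1/K,\qquad|h(o_i)-2|\le c_1/K .
\end{equation}
Comparison with a sample point in $\Lambda_{i,s}(T)$ now shows that the faces $P_i^s$ belonging to $O$ satisfy $P_i^s\subseteq\Lambda_{i,s}(T')$, where $T'=T+2\sqrt d\,c_1$.

Second, suppose that $O$ is not sharp. By \eqref{subdiff}, $\partial f(O)$ is the image of the sum of the $2d$ polytopes
\[
W_{i,s}=\frac{s}{h(o_i)}\,P_i^s\wedge o_i
\]
under a linear isomorphism. Thus $0$ lies in this sum and maximizes a nonzero linear functional $\varphi$ on it. Write $0$ as a sum of $2d$ convex combinations of matrices $s\,x\wedge o_i/h(o_i)$, where $x\in P_i^s$ is a sample point. Each matrix with positive weight maximizes $\varphi$ on its polytope $W_{i,s}$.

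The positive weights solve $2d$ normalization equations and $n$ further linear equations. Since $\varphi$ is constant within each group, this system has rank at most $2d+n-1$. A basic feasible solution therefore yields nonempty sets $Y_{i,s}\subseteq\Lambda_{i,s}(T')$ of sample points whose total size $m$ is at most $2d+n-1$. By \eqref{local}, these sets satisfy
\begin{equation}\label{near}
\rho:={\rm dist}\Big(0,\ \sum_{i,s}s\,(\conv Y_{i,s})\wedge e_i\Big)\le c_2/K .
\end{equation}

Third, we bound the probability that such sets exist. Some sample point lies in two of the layers $\Lambda_{i,s}(T')$ with probability $O(1/K)$, so we may assume that the sets $Y_{i,s}$ are disjoint. Fix their sizes, for which there are boundedly many choices. There are at most $K^m$ ways to choose the points, and each choice falls into the prescribed layers with probability $(T'/(2K))^m$.

The matrix $x\wedge e_i$ does not depend on $x_i$. Conditionally on $x\in\Lambda_{i,s}(T')$, the other coordinates of $x$ are uniform on $[-1,1]^{d-1}$. Hence the conditional law of $\rho$ does not depend on $K$. The probability that \eqref{near} holds for some choice is at most
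\begin{equation}\label{union}
(T'/2)^m\ \mathbb P(\rho\le c_2/K),
\end{equation}
where $\mathbb P$ refers to this conditional law.

The sum in \eqref{near} has dimension at most $m-2d<n$. Translating each set $Y_{i,+1}$ by a vector $t_i\in e_i^\perp$ translates this sum by $\sum_it_i\wedge e_i$, and the map $(t_i)_i\mapsto\sum_it_i\wedge e_i$ is onto $\so_d$. By Fubini's theorem, $\mathbb P(\rho=0)=0$. Hence \eqref{union} tends to zero.

It follows that the probability of a nonsharp global minimizer has limit superior at most $\eta$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\section{Conclusions}\label{sec7}

We have shown that the subdifferential of the bounding box volume has dimension at least $2d-3$ at every local minimizer, that this bound is attained, and that \eqref{deficit} describes all possible contact vectors. For $d\le3$, the contacts always determine a locally minimal box. For $d\ge4$, as many as $(d-2)(d-3)/2$ directions can be left to curvature, although large uniform samples from a cube rarely have such directions at a global minimizer. The polytopes of Sections \ref{sec4} and \ref{sec6} provide test problems for quasi-Newton bundle methods in which these directions are known to be present.

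One case of a related question remains open. A polytope has finitely many minimum boxes when $d\le3$ and can have infinitely many when $d\ge5$. We have not decided which alternative holds for $d=4$.

\end{document}
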